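\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Tf}{\overline{\mathcal T}}
\newcommand{\Tr}{\overline{\mathcal T_0}}
\newcommand{\GLR}{\mathcal G_{\mathrm{LR}}}
\newcommand{\Gadm}{\mathcal G_{\mathrm{adm}}^0}

\title{When Do Neyman-Orthogonal Moments Exist?\\A Proof from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

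\begin{abstract}
Arga\~naraz and Escanciano show that, under domination and richness
conditions, a target has a nonzero Neyman-orthogonal moment exactly when
the model with the target held fixed is locally overidentified. We derive
their full existence theorem from one inequality, a first-order expansion
of expectations that is uniform in the integrand. The inequality comes
from a pointwise factorization, Cauchy--Schwarz, and dominated
convergence. It replaces both analytic steps of the original argument,
including the differentiation lemma of Ibragimov and Has'minskii, and its
proof uses no truncation, weak convergence, or approximation by bounded
functions. The characterization of relevant moments follows as a corollary.
\end{abstract}

\section{Introduction}\label{sec:intro}

Debiased inference needs a moment whose expectation does not respond, to
first order, to errors in the nuisance parameter. \citet{AE}, henceforth
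AE, determine when such a moment exists. Their Theorem~1 identifies the
orthogonal moments with the admissible elements of the orthocomplement of
a restricted tangent space, and shows that this orthocomplement contains
an admissible element whenever it is nonzero. Neither the moments nor the
likelihood ratios need be bounded.

Two analytic facts lie behind the theorem. One expresses the sensitivity
of a moment as minus its covariance with the score. The other
differentiates the expectation of an unbounded function along a path. AE
prove the first by a Hellinger bound and take the second from
\citet[Lemma~I.7.2]{IH}. Our starting point is that both are instances of
\begin{equation}\label{eq:key}
\left|\frac{\E_\tau h-\E h}{\tau}-\E[hs]\right|
\le\delta_\tau\bigl\{(\E_\tau h^2)^{1/2}+(\E h^2)^{1/2}\bigr\},
\qquad \delta_\tau\to0,
\end{equation}
where $\E_\tau$ is expectation along a path with score $s$, $\E=\E_0$,
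and $\delta_\tau$ \emph{does not depend on $h$}. This note makes two
contributions.

First, we prove \eqref{eq:key} in a few lines and obtain AE's theorem,
with their definitions and assumptions, by substituting two choices of
$h$. The proof is short because the limit is taken before $h$ is chosen.
The tails of $h$, which are the difficulty in the differentiation lemma,
never have to be examined.

Second, a third choice of $h$ shows what the domination and richness
assumptions are for. They are needed because admissibility integrates the
\emph{true} moment against \emph{perturbed} laws. Under a regularity
condition that avoids those integrals, the existence criterion holds
without either assumption.

\subsection{Relation to the literature}

The link between insensitivity and orthogonality to nuisance scores goes
back to \citet{Neyman}; see \citet{BKRW} for the semiparametric geometry,
\citet{CEINR} for locally robust moments, and \citet{BJW} for likelihood
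models. Local overidentification is due to \citet{CS}. The existence and
relevance statements below are AE's. We also keep three elementary steps
of their proof: subtracting the true evaluation from a moment, bounding
second moments by H\"older's inequality, and building moments by
recentering. Recentering is the exponential parallel transport of
\citet{AK}.

For a fixed $h$ with locally bounded second moments, \eqref{eq:key} gives
the conclusion of \citet[Lemma~I.7.2]{IH}. AE's Supplementary
Appendix~C.1 proves that conclusion by weak convergence in $L_2$, using
truncation and density. Direct proofs for bounded functions appear in
\citet[Lemma~6]{GS}, who follow Pollard, and in \citet[Lemma~2]{CKB}, who
also assume a bounded score and treat varying integrands in a second
lemma. The closest statement to \eqref{eq:key} that we know is
\citet[Lemma~3]{FT}. It is uniform over a class of functions, but also
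requires bounds on mixed moments of those functions and the score.
Dividing a difference of densities by the sum of their square roots is a
standard device for comparing statistical distances \citep{LeCam}. Here we
apply it to the entire first-order remainder, score term included.

\subsection{Roadmap}

Section~\ref{sec:main} gives the definitions and results, and
Section~\ref{sec:conclusion} offers closing comments.
Appendices~\ref{app:prelim} and~\ref{app:existence} contain the whole
proof of the existence theorem. Appendix~\ref{app:further} proves the two
further results.

\section{Existence and Relevance}\label{sec:main}

\subsection{Setting}

Consider a model $\mathcal P=\{\Pb_\lambda:\lambda\in\Lambda\}$ on a
sample space $\mathcal Z$, with densities $f_\lambda$ relative to a
$\sigma$-finite measure $\mu$. The true parameter is $\lambda_0$, with law
$\Pb_0$, density $f_0$, and expectation $\E$. The target is
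$\psi(\lambda_0)$. Identification is not assumed.

\medskip\noindent\textbf{Notation.}
We put $L_p=L_p(\Pb_0)$ and $\langle g,h\rangle=\E[gh]$. Orthocomplements
are taken in $L_2^0$, the mean-zero subspace of $L_2$. Along a path
$\tau\mapsto\lambda_\tau$ starting at $\lambda_0$, the subscript $\tau$
stands for $\lambda_\tau$, and $\|h\|_\tau=(\E_\tau h^2)^{1/2}$. Limits
are as $\tau\downarrow0$, and $d/d\tau$ is the right derivative at zero.

\medskip
A path is differentiable in quadratic mean (DQM) with score $s\in L_2^0$
when
\begin{equation}\label{eq:dqm}
\frac{\sqrt{f_\tau}-\sqrt{f_0}}{\tau}\longrightarrow\frac12\,s\sqrt{f_0}
\qquad\text{in }L_2(\mu).
\end{equation}
It is \emph{restricted} when $\psi(\lambda_\tau)$ is constant. Let
$\mathcal T$ and $\mathcal T_0$ collect the scores of all DQM paths and of
the restricted ones, and let $\Tf$ and $\Tr$ be their closed linear spans.
A \emph{generating class} is a family $\mathfrak G$ of DQM paths together
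with a family $\mathfrak G_0$ of restricted DQM paths, whose scores span
dense subspaces of $\Tf$ and $\Tr$, respectively. \emph{Restricted local
overidentification} means $\Tr\neq L_2^0$.

\begin{assumption}[Regularity]\label{ass:reg}
Sampling is iid from $\Pb_0$, and $\mathcal T$ and $\mathcal T_0$ are
linear spaces.
\end{assumption}

We list this assumption to match AE's statement; our proofs do not use it.

\subsection{Admissible moments and local robustness}

Fix a generating class. For a map $g:\mathcal Z\times\Lambda\to\mathbb R$,
measurable in its first argument, write $g_\tau=g(\cdot,\lambda_\tau)$ and
call $g_0=g(\cdot,\lambda_0)$ its \emph{true evaluation}.

\begin{definition}[Admissible and locally robust moments]\label{def:adm}
The map $g$ is admissible if $g_0\in L_2^0\setminus\{0\}$ and, along each
path in $\mathfrak G\cup\mathfrak G_0$ with score $s$,
\begin{enumerate}
\item[(i)] $\E_\tau g_\tau=0$ for small $\tau$;
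\item[(ii)] $\frac{d}{d\tau}\E g_\tau$ and $\frac{d}{d\tau}\E_\tau g_0$
exist, and the latter equals $\langle g_0,s\rangle$;
\item[(iii)] $\|g_\tau-g_0\|_\tau+\|g_\tau-g_0\|_0\to0$.
\end{enumerate}
It is locally robust if, in addition, $\frac{d}{d\tau}\E g_\tau=0$ along
each path in $\mathfrak G_0$. The true evaluations of admissible maps form
$\Gadm$, and those of locally robust maps form $\GLR$.
\end{definition}

For existence, AE also allow (i)--(iii) to be imposed on $\mathfrak G_0$
alone. Our argument treats one path at a time, so it covers both
conventions.

\begin{assumption}[Local domination]\label{ass:dom}
For some $p\in(1,\infty]$, $M_p\in L_p$, and $\varepsilon>0$, each path in
$\mathfrak G\cup\mathfrak G_0$ satisfies $f_\tau/f_0\le M_p$
$\Pb_0$-a.s.\ whenever $0\le\tau<\varepsilon$.
\end{assumption}

The class is \emph{locally bounded} if a constant envelope is available.
Let $q\in[1,\infty)$ be the exponent conjugate to $p$.

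\begin{assumption}[Richness]\label{ass:rich}
The closure of $\Tr^\perp\cap L_{2q}$ in $L_2$ is $\Tr^\perp$.
\end{assumption}

\subsection{Existence of Locally Robust Moments}

The following is AE's Theorem~1. We prove it in
Appendix~\ref{app:existence}.

\begin{theorem}[Existence]\label{thm:main}
Under Assumptions~\ref{ass:reg}--\ref{ass:rich},
\begin{equation}\label{eq:main}
\GLR=\Tr^\perp\cap\Gadm\ \supseteq\
\bigl(\Tr^\perp\cap L_{2q}\bigr)\setminus\{0\},
\end{equation}
and $\GLR$ is nonempty iff restricted local overidentification holds. For
a locally bounded generating class, $\GLR=\Tr^\perp\setminus\{0\}$.
\end{theorem}

Taking $h=g_\tau-g_0$ in \eqref{eq:key} gives the pathwise identity
\begin{equation}\label{eq:pathwise}
\frac{d}{d\tau}\E g_\tau=-\langle g_0,s\rangle,
\end{equation}
and hence the equality in \eqref{eq:main}. Taking a fixed $h\in L_{2q}$
gives the inclusion.

\begin{remark}[Comparison with earlier arguments]
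AE's proof is already short once the differentiation lemma is granted.
What we remove is the separate proof of that lemma, in which unboundedness
is the obstacle. Squaring the expansion of $\sqrt{f_\tau}$ in
\eqref{eq:dqm} produces the term $hs^2$, which need not be integrable.
Factoring only $f_\tau-f_0$ leaves $h\sqrt{f_\tau}$, which under a
second-moment bound may converge only weakly. Factoring
$f_\tau-f_0-\tau sf_0$ leaves a weight between zero and one that
multiplies the score, and dominated convergence handles that weight
directly. The same estimate then also gives \eqref{eq:pathwise}.
\end{remark}

\subsection{Relevance of Locally Robust Moments}

Let $\widetilde S_\psi=\Tf\cap\Tr^\perp$ and
$r_\psi=\dim\widetilde S_\psi$. An element of $\GLR$ is \emph{relevant} if
it has nonzero inner product with some $s\in\Tf\setminus\Tr$. Finitely
many elements are \emph{independently relevant} if their projections on
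$\widetilde S_\psi$ are linearly independent. As in AE's Theorem~4,
attainability settles relevance as well.

\begin{corollary}[Relevance]\label{cor:rel}
Let Assumptions~\ref{ass:reg}--\ref{ass:dom} hold, and let
$\widetilde S_\psi\cap L_{2q}$ be dense in $\widetilde S_\psi$. Then
$\GLR$ has a relevant element iff $r_\psi>0$, and it has $k$ independently
relevant elements iff $k\le r_\psi$.
\end{corollary}

\subsection{Existence without Domination or Richness}

Conditions (ii) and (iii) involve $g_0$ under $\Pb_\tau$, where it might
otherwise fail to be integrable. The next condition asks instead that the
moment have bounded variance under the law at which it is evaluated.

\begin{definition}[Stable moments]\label{def:stable}
The map $g$ is stable if $g_0\in L_2^0\setminus\{0\}$ and, along every DQM
path, $\E_\tau g_\tau=0$ for small $\tau$, $\|g_\tau\|_\tau=O(1)$, and
$\|g_\tau-g_0\|_0\to0$.
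\end{definition}

\begin{proposition}[Existence of stable orthogonal moments]\label{prop:stable}
Without Assumptions~\ref{ass:reg}--\ref{ass:rich}, every stable map
satisfies \eqref{eq:pathwise} along every DQM path. The true evaluations
of the stable maps with $\frac{d}{d\tau}\E g_\tau=0$ along all restricted
DQM paths form exactly the set $\Tr^\perp\setminus\{0\}$.
\end{proposition}

The proposition concerns a different class of maps, so it supplements
Theorem~\ref{thm:main} and plays no part in its proof. Both are oracle
results, since the moments constructed depend on the true law.

\section{Concluding Remarks}\label{sec:conclusion}

Differentiability in quadratic mean linearizes expectations uniformly over
functions with bounded second moments under the true and perturbed laws.
This one fact gives both the orthocomplement characterization of locally
robust moments and their attainability. Computing tangent spaces in
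particular models and controlling estimated first steps, as AE do in their
applications, are separate problems that we have not addressed.

\appendix
\section*{Appendix: Proofs}

\section{Preliminaries}\label{app:prelim}

\begin{lemma}[Uniform expansion of expectations]\label{lem:key}
For each DQM path with score $s$ there are numbers $\delta_\tau\to0$ such
that, for all $\tau>0$ and all $h$ with $\|h\|_\tau+\|h\|_0<\infty$,
\[
\left|\frac{\E_\tau h-\E h}{\tau}-\langle h,s\rangle\right|
\le\delta_\tau\bigl(\|h\|_\tau+\|h\|_0\bigr).
\]
\end{lemma}

\noindent\textbf{Proof.}
Let $\pi_\tau=\sqrt{f_0}/(\sqrt{f_\tau}+\sqrt{f_0})\in[0,1]$, with
$0/0=0$. Pointwise,
\[
\frac{f_\tau-f_0}{\tau}-sf_0=\bigl(\sqrt{f_\tau}+\sqrt{f_0}\bigr)\,r_\tau,
\qquad
r_\tau:=\frac{\sqrt{f_\tau}-\sqrt{f_0}}{\tau}-\pi_\tau s\sqrt{f_0}.
\]
Multiply by $h$, integrate, and apply Cauchy--Schwarz to the two summands
on the right. This gives the inequality with
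$\delta_\tau=\|r_\tau\|_{L_2(\mu)}$. By \eqref{eq:dqm},
$\sqrt{f_\tau/f_0}\to1$ in $L_2$, so $\pi_\tau\to1/2$ in
$\Pb_0$-probability, and dominated convergence gives
$\E[(\pi_\tau-1/2)^2s^2]\to0$. Both terms of $r_\tau$ therefore tend to
$s\sqrt{f_0}/2$ in $L_2(\mu)$, so $\delta_\tau\to0$.
\hfill$\blacksquare$

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof for Existence}\label{app:existence}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
\emph{The equality.} Let $g$ be admissible, and apply Lemma~\ref{lem:key}
to $h=g_\tau-g_0$ along a generating path. By (iii), the right side and
$\langle h,s\rangle$ both tend to zero, so $\E_\tau h-\E h=o(\tau)$. By
(i), this says $\E g_\tau=-\E_\tau g_0+o(\tau)$, and (ii) gives
\eqref{eq:pathwise}. Thus $g$ is locally robust iff $g_0$ is orthogonal to
the scores of $\mathfrak G_0$, that is, iff $g_0\in\Tr^\perp$.

\emph{The inclusion.} Let $0\ne m\in L_2^0\cap L_{2q}$, in a version that
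vanishes on $\{f_0=0\}$. Along a generating path,
$\|m\|_\tau^2\le\E[M_pm^2]<\infty$ by H\"older's inequality, so
Lemma~\ref{lem:key} with $h=m$ gives
\[
\E_\tau m=\tau\langle m,s\rangle+o(\tau).
\]
Put $g(\cdot,\lambda)=m-\E_\lambda m$, or zero if $m$ is not
$\Pb_\lambda$-integrable. Then $g_0=m$ and (i) holds. The display gives
(ii) and (iii), because $\E_\tau g_0=-\E g_\tau=\E_\tau m$ and
$g_\tau-g_0$ is the constant $-\E_\tau m$. Hence $m\in\Gadm$, which proves
\eqref{eq:main}.

By \eqref{eq:main} and Assumption~\ref{ass:rich}, $\GLR\neq\emptyset$ iff
$\Tr^\perp\ne\{0\}$, that is, iff $\Tr\ne L_2^0$. For a locally bounded
class we may take $q=1$, and \eqref{eq:main} becomes
$\GLR=\Tr^\perp\setminus\{0\}$.
\hfill$\blacksquare$

\subsection{Proofs for Relevance and Stable Moments}\label{app:further}

\noindent\textbf{Proof of Corollary~\ref{cor:rel}.}
The proof of \eqref{eq:main} did not use Assumption~\ref{ass:rich}. Hence
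each nonzero $m\in\widetilde S_\psi\cap L_{2q}$ lies in $\GLR$. It is its
own projection on $\widetilde S_\psi$, and the choice $s=m$ shows that it
is relevant. Since finite-dimensional subspaces are closed, the dense
subspace $\widetilde S_\psi\cap L_{2q}$ contains $k$ independent vectors
for each finite $k\le r_\psi$. Conversely, at most $r_\psi$ projections
can be independent, and $r_\psi=0$ forces $\Tf=\Tr$, so that no moment is
relevant.
\hfill$\blacksquare$

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:stable}.}
For stable $g$, Lemma~\ref{lem:key} with $h=g_\tau$ gives
$\E g_\tau/\tau=-\langle g_\tau,s\rangle+o(1)\to-\langle g_0,s\rangle$,
which is \eqref{eq:pathwise}. It remains to show that each nonzero
$m\in L_2^0$ is the true evaluation of a stable map. With
$\pi_\lambda=\sqrt{f_0}/(\sqrt{f_\lambda}+\sqrt{f_0})$, put
\[
m_\lambda=2\pi_\lambda m,\qquad
g(\cdot,\lambda)=m_\lambda-\E_\lambda m_\lambda .
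\]
Since $\pi_\lambda^2f_\lambda\le f_0$, the function $g(\cdot,\lambda)$ is
well defined and has mean zero and variance at most $4\|m\|_0^2$ under
$\Pb_\lambda$. Also $g_0=m$ $\Pb_0$-a.s. Along a DQM path,
$\pi_\tau\to1/2$ in $\Pb_0$-probability, so $\|m_\tau-m\|_0\to0$ by
dominated convergence. Lemma~\ref{lem:key} then gives
$\E_\tau m_\tau=\E m_\tau+O(\tau)\to0$. Therefore $\|g_\tau-g_0\|_0\to0$,
and $g$ is stable.
\hfill$\blacksquare$

\end{document}
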